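# Tight Pivot Bounds for the Budget-Constrained Network Simplex Method with Arbitrary Entering Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of pivots of the network simplex method of Holzhauser, Krumke, and Thielen for budget-constrained minimum cost flows when the entering rule is unrestricted. Let the network have $n$ nodes and $m$ edges, and let $\mathcal C$, $\mathcal U$, and $\mathcal B$ bound the absolute costs, the capacities, and the usage fees. We show that every run from a strongly feasible basis has $O(n^3m\,\mathcal{CUB}\min\{\mathcal B,\mathcal C\})$ pivots, which also improves their bound for Dantzig's rule. For $\mathcal C\ge 6$, $\mathcal U\ge 4$, and $m\ge n\ge K\log(\mathcal{CUB})$, with $K$ an absolute constant, we construct multigraphs and starting bases on which the least-index entering rule attains this bound up to a constant factor. In the same range, their bound $O(n^3\mathcal{CB})$ on consecutive degenerate pivots is tight. If also $\log n\ge K(\log\log (n\mathcal B))^2$, we determine the worst-case number of non-degenerate pivots up to a factor $(n\mathcal B)^{o(1)}$. The lower bounds do not apply to Dantzig's rule.

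## 1. Introduction

In this paper, we study how long the network simplex method can run on the *budget-constrained minimum cost flow problem*. In this problem, each edge has a cost and a *usage fee* per unit of flow, and one seeks a cheapest circulation whose total fee respects a budget. We write $n$ and $m$ for the numbers of nodes and edges, and $\mathcal C$, $\mathcal U$, and $\mathcal B$ for bounds on the absolute costs, the capacities, and the fees.

Without a budget, the strongly feasible bases of Cunningham (1976) guarantee termination after $O(nm\,\mathcal{CU})$ pivots under any entering rule (cf. Ahuja et al., 1989). Exponentially long runs were found by Zadeh (1973), and exponentially long sequences of degenerate pivots appear in Cunningham (1979). Better guarantees hold for particular rules (Orlin, 1985, 1997). For general linear programs, Kitahara and Mizuno (2013) bound the number of non-degenerate pivots of any rule in terms of the ranges of the primal and dual basic values.

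Network simplex methods for one side constraint go back at least to Glover et al. (1978), and Çalışkan (2011) treated the maximum flow variant. The problem can be solved in strongly polynomial time by other means (Holzhauser et al., 2016a). Holzhauser, Krumke, and Thielen (2016b), cited as HKT below, gave the first running time analysis of a network simplex method for it. They combine strongly feasible bases with a half-integral budget. For any entering rule, they obtain $O(n^2m\,\mathcal{CUB}^2)$ non-degenerate pivots and $O(n^3\mathcal{CB})$ consecutive degenerate pivots. For Dantzig's rule, they obtain $O(n^4m\,\mathcal{CUB}^2\log(m\mathcal{CUB}))$ pivots in total. We are not aware of matching lower bounds.

We determine how far the rule-independent guarantees can be improved. With $\mathcal M:=\min\{\mathcal B,\mathcal C\}$, the results are as follows.

| Pivots | HKT, any rule | Upper bound here | Lower bound here |
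|---|---|---|---|
| all | $O(n^5m\,\mathcal C^2\mathcal U\mathcal B^3)$ | $O(n^3m\,\mathcal{CUBM})$ | $\Omega(n^3m\,\mathcal{CUBM})$ |
| consecutive degenerate | $O(n^3\mathcal{CB})$ | $O(n^3\mathcal{CB})$ | $\Omega(n^3\mathcal{CB})$ |
| non-degenerate | $O(n^2m\,\mathcal{CUB}^2)$ | $O(n^2m\,\mathcal{CUBM})$ | $n^2m\,\mathcal{CUBM}/(n\mathcal B)^{o(1)}$ |

The first HKT entry is the product of the other two. Our bounds in the first row match in all five parameters at once, and the upper bound is smaller even than the HKT bound for Dantzig's rule.

The lower bounds use parallel edges and a prescribed starting basis. They require $\mathcal C\ge6$, $\mathcal U\ge4$, and $m\ge n\ge K\log(\mathcal{CUB})$ for a constant $K$. The first two are attained by the rule that chooses the first eligible edge of a fixed list. The third uses freely chosen entering edges and also requires $\log n\ge K(\log\log(n\mathcal B))^2$.

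The upper bound rests on a bound for the total variation of the Lagrange multiplier of the budget. The lower bounds use two known devices: a binary counter in the tradition of Klee and Minty (1972) and Cunningham (1979), and a variant of Zadeh's network as adapted by Disser and Skutella (2013). We couple them so that their pivot counts multiply. For non-degenerate pivots, we add a recursive construction that moves the multiplier through $R^{2-o(1)}$ values on a network with $R^{o(1)}$ edges and integral data of size at most $R$.

## 2. Notation and Definitions

We are given a directed multigraph $G=(V,E)$, possibly with loops, and an integral budget $B\ge0$. Each edge has an integral capacity $1\le u_e\le\mathcal U$, an integral cost with $|c_e|\le\mathcal C$, and an integral fee $0\le b_e\le\mathcal B$. The bounds are positive integers. All parameters refer to the network on which the method runs, including any artificial edges. We call $(b_e,c_e)$ the *vector* of $e$. Logarithms are binary.

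HKT assume that $G$ is strongly connected and that some minimum cost circulation has fee at least $B+1$. They then minimize $c(x)$ over the circulations $x$ with
$$0\le x\le u,\qquad b(x)=B+\tfrac12 .$$

A *basis structure* $(L,T,U,\bar e)$ partitions $E$ into a set $L$ of empty edges, a spanning tree $T$ with root $r$, a set $U$ of saturated edges, and one further edge $\bar e$. For $e\notin T$, let $C(e)$ be the cycle in $T+e$, oriented along $e$. Its *apex* is its node closest to $r$ in $T$. In costs and fees of paths and cycles, backward edges count negatively. One requires $b(C(\bar e))\ne0$, so that the structure determines a flow $x$.

The *multiplier* of the structure is
$$\lambda:=c(C(\bar e))/b(C(\bar e)).$$
The *length* of an edge at $\lambda$ is $c_e-\lambda b_e$. Let $y_v$ be the length of the tree path from $v$ to $r$. Since $C(\bar e)$ has length zero, any spanning tree in $T+\bar e$ gives the same values $y_v$. The reduced cost $d_e$ of HKT is the length of $C(e)$. An edge is *eligible* if $e\in L$ and $d_e<0$, or if $e\in U$ and $d_e>0$.

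A *pivot* sends $\delta\ge0$ units around $C(e)$ in the improving direction, for an eligible *entering edge* $e$, and compensates the change in fee on $C(\bar e)$. The amount $\delta$ is as large as possible, and the cost falls by $\delta|d_e|$. The edges that limit $\delta$ are *blocking*, and one of them leaves the basis. The pivot is *degenerate* if $\delta=0$. A feasible structure is *strongly feasible* if every node can send additional flow to $r$ along $T$.

We use two results of HKT (Corollary 1 and Lemmas 3 and 5).

**(P1)** The flow $x_e$ is non-integral if and only if $e\in C(\bar e)$.

**(P2)** The blocking edges all lie in one of $C(e)\setminus C(\bar e)$, $C(\bar e)\setminus C(e)$, and $C(e)\cap C(\bar e)$. Traverse one of the two cycles that contains them, starting at its apex, in the direction of the flow change on the blocking edges. If the last blocking edge leaves, strong feasibility is preserved.

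A *run* is a sequence of pivots that starts from a strongly feasible structure and uses the leaving rule (P2). Given an order of $E$, the *least-index rule* always enters the first eligible edge.

## 3. Network Simplex Pivots

We call a non-degenerate pivot a *rotation* if its leaving edge lies on $C(\bar e)$, and a *translation* otherwise. The following lemma describes the effect of each kind of pivot.

**Lemma 1.** *Let a pivot with entering edge $e$ change $(x,\lambda,y)$ to $(x',\lambda',y')$.*

1. *If it is degenerate, then $\lambda'=\lambda$. At least one value $y_v$ falls by $|d_e|$, and none rises.*
2. *If it is a translation, then $\lambda'=\lambda$ and $|y'_v-y_v|\le|d_e|\le c(x)-c(x')$ for all $v$.*
3. *If it is a rotation, then the two bases contain a common spanning tree. Moreover, there are $\kappa\in\mathbb Z$ and $D\in\frac12+\mathbb Z$ with*
$$c(x)=\kappa+\lambda D,\qquad c(x')=\kappa+\lambda'D .$$
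*In particular, $\lambda'\ne\lambda$.*

*Proof.* Let $e'$ be the leaving edge. By (P1), a degenerate pivot has $e'\notin C(\bar e)$. So in the first two cases $C(\bar e)$ survives and $\lambda'=\lambda$. Unless $e'=e$, the subtree cut off by $e'$ is reattached through $e$, and its values $y_v$ change by $\pm|d_e|$.

In the degenerate case, let the improving direction traverse $e$ from $v$ to $w$. The edge $e$ does not block, and by strong feasibility neither does any edge between $w$ and the apex. Hence the subtree contains $v$, and its values fall. In a translation, the flow on $e'$ changes by $\delta$ between two integers, so $\delta\ge1$.

In a rotation, $\hat T:=T+\bar e-e'$ is a common spanning tree. Let $\hat x$ be the circulation, possibly violating the capacities, that agrees with $x$ on $L\cup U$ and with $x'$ on $e'$. It is integral, because its values outside $\hat T$ are. The circulations $x-\hat x$ and $x'-\hat x$ are supported on $\hat T+e'$ and $\hat T+e$, so they are multiples of the old and the new basic cycle. The claim follows with $\kappa:=c(\hat x)$ and $D:=B+\frac12-b(\hat x)$. ∎

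## 4. Termination and Running Time

We now charge the pivots to the movement of the multiplier and the decrease in cost. Put
$$H:=n\mathcal C,\qquad W:=n\mathcal B,\qquad Z:=m\mathcal{CU}.$$
The vector $(b,c)$ of a simple path or cycle satisfies $|b|\le W$ and $|c|\le H$. All objective values lie in an interval of length at most $Z$ with integral endpoints. Define
$$\rho(\lambda):=\min\{W,H/|\lambda|\},\qquad \theta(\lambda):=\frac1{HW}\int_0^\lambda\rho(t)^2\,dt,$$
with $\rho(0)=W$. The function $\theta$ is odd and increasing, and
$$|\theta(\lambda)|<2,\qquad \theta'(\lambda)\le W/H,\qquad |\lambda|\,\theta'(\lambda)\le1. \tag{1}$$

For $|b|\le W$ and $|c|\le H$, consider the *scaled length* $\psi(\lambda):=\rho(\lambda)(c-\lambda b)$. Differentiating separately for $|\lambda|<H/W$ and $|\lambda|>H/W$ gives $|\psi'|\le\rho^2$. Thus
$$|\psi(\lambda)|\le2HW,\qquad |\psi(\lambda_1)-\psi(\lambda_2)|\le HW\,|\theta(\lambda_1)-\theta(\lambda_2)|. \tag{2}$$
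At the multiplier of a basis structure, every length is an integral multiple of $1/b(C(\bar e))$, and $|b(C(\bar e))|\le\rho(\lambda)$. Hence
$$\text{every nonzero scaled length has absolute value at least }1. \tag{3}$$

**Lemma 2.** *For a finite run, let $\tau$ be the sum of the absolute changes of $\theta(\lambda)$. Then $\tau\le\min\{2ZW/H,\ 8Z\}$.*

*Proof.* The multiplier changes only when the objective value $z$ falls. By linear interpolation, we regard it as a continuous function $\lambda(z)$. Then $\tau$ is the total variation of $\theta(\lambda(z))$. By Lemma 1, each piece of $\lambda(z)$ is constant or equals $(z-\kappa)/D$ with $\kappa\in\mathbb Z$ and $|D|\ge\frac12$. With (1), this gives the first bound.

The function $g(z):=|\theta(\lambda(z))|$ also has total variation $\tau$, and its values lie in $[0,2)$. On a non-constant piece,
$$g'(z)=\frac{|\lambda(z)|\,\theta'(\lambda(z))}{z-\kappa}\qquad(z\ne\kappa),$$
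and the numerator lies in $[0,1]$. Let $j$ be an integer. For $z\in(j,j+\frac12)$, the denominator is positive or at most $-\frac12$, so $g'(z)\ge-2$. On this interval, $g$ therefore decreases by at most $1$ in total and increases by at most $3$. On $(j+\frac12,j+1)$ we have $g'(z)\le2$, and again the variation is at most $4$. Summing over at most $2Z$ such intervals gives the second bound. ∎

**Theorem 1.** *Let $\mathcal N:=n^2m\,\mathcal{CUBM}$. Every run has at most $9\mathcal N$ non-degenerate pivots and at most $13n\mathcal N$ degenerate pivots. At most $4n^3\mathcal{CB}$ degenerate pivots occur consecutively.*

*Proof.* It suffices to consider finite runs. Lemma 2 gives $HW\tau\le8\mathcal N$. Also, $WZ\le\mathcal N$ and $HW\le\mathcal N$.

By (3) and Lemma 1, a translation lowers the cost by at least $1/W$, so there are at most $WZ$ translations. In a rotation, the scaled length of the new basic cycle is zero at the new multiplier and nonzero at the old one. By (2) and (3), $\theta$ changes by at least $1/(HW)$. So there are at most $HW\tau$ rotations.

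Now let $\Phi:=\rho(\lambda)\sum_v y_v$. By (2), $|\Phi|\le2nHW$. A degenerate pivot lowers $\Phi$ by at least $1$, which proves the last claim. The translations raise $\Phi$ by at most $nWZ$ in total. Applying (2) to the paths of the common spanning trees shows that the rotations raise it by at most $nHW\tau$ in total. The number of degenerate pivots is thus at most
$$4nHW+nWZ+nHW\tau\le13n\mathcal N. \qquad ∎$$

HKT implement a pivot in $O(m)$ time. Every entering rule that can be evaluated within this time therefore gives a running time of $O(n^3m^2\mathcal{CUBM})$. This improves Theorem 4 of HKT by a factor $n\log(m\mathcal{CUB})\max\{1,\mathcal B/\mathcal C\}$.

## 5. Counting with Costs and Capacities

To attain Theorem 1, the cost must fall by $\Omega(m\mathcal{CU})$ in steps of constant size. In this section, we construct a network without fees that does so.

A *policy* in an acyclic graph with a unique sink chooses an outgoing edge at every other node. A *switch* changes the choice at one node. It is *improving at $\lambda$* if it shortens the path of that node at $\lambda$.

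Suppose that a policy is part of $T$ and leads towards $r$, and that its unused edges are empty. Then its improving switches correspond to its eligible edges. If the old edge of the switching node carries no flow, the pivot is degenerate and performs exactly this switch. Indeed, the old edge blocks, it immediately precedes the entering edge on the cycle, and no later edge blocks by strong feasibility.

A *ladder* with vectors $w_1,\dots,w_h$ has two nodes $v_j^0,v_j^1$ on each level $j=1,\dots,h$. The node $v_j^\beta$ has an edge to each node of level $j-1$ or, if $j=1$, a single edge to the sink. These edges have vector $\beta w_j$. We order the edges by decreasing level of their tails, with $v_j^1$ before $v_j^0$.

Suppose that $w_j$ has length $2^{h-j}\varepsilon$ for some $\varepsilon>0$. Give $v_1^\beta$ the *label* $\beta$. For $j\ge2$, give $v_j^\beta$ the label $2i+\beta$ if it points to a node with label $i$. On level $j$, the difference of the two path lengths is then $2^{h-j}\varepsilon$ times the difference of the labels.

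A policy is *regular* if each level $j$ has two consecutive labels $i_j$ and $i_j+1$. In that case, $2i_{j-1}\le i_j\le2i_{j-1}+2$.

**Lemma 3.** *In a regular policy, level $j\ge2$ has an improving switch if and only if $i_j>2i_{j-1}$. The first improving switch belongs to the node with label $i_j+1$ on the highest such level, and no ladder node points to this node. The switch preserves regularity, lowers $i_j$ by one, and changes no other $i_l$.*

*Proof.* A node on level $j$ can improve exactly when its label is at least $2i_{j-1}+2$. If both nodes can, the larger label is odd, so its node comes first. The switch changes the label $i_j+1$ to $i_j-1$. If $j<h$, the choice of $j$ gives $i_{j+1}=2i_j$, so both nodes of level $j+1$ point to the other node. ∎

The lemma and its proof remain valid if level 1 has other consecutive labels, provided that $v_1^\beta$ has a label of parity $\beta$ and the path lengths differ accordingly.

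A *follower* is an additional node with edges of vector zero to both nodes of level $h$. These edges precede the ladder edges. In the *full policy*, every node with a choice points to a node $v_j^1$. This policy is regular, with $i_j=2^j-2$. By Lemma 3, the least-index rule then lowers $i_h$ to zero one step at a time. Hence, *starting from the full policy, each follower switches $2^h-1$ times and points successively to the labels $2^h-1,\dots,0$.*

The second device counts with capacities. It is a cost-free variant of the gadget of Disser and Skutella (2013). We call an edge *frozen* if it is placed at the end of the order. Frozen edges will stay outside the basis during the pivots that we describe.

The *meter* of depth $k$ has nodes $s_j,t_j$ for $0\le j\le k$ and a frozen saturated edge $(s_0,t_0)$ of capacity $1$. For $j=1,\dots,k$, it has four edges of capacity $2^j$:
$$e_j^1=(s_{j-1},t_j),\quad e_j^2=(s_j,t_{j-1}),\quad e_j^3=(t_{j-1},t_j),\quad e_j^4=(s_j,s_{j-1}).$$
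They are ordered by increasing $j$ and then by superscript. For integral $1\le\phi<2^{k+1}$, *state* $\phi$ is an $s_k$-$t_k$-flow of value $\phi$. For $k\ge1$, it is defined as follows.

| | State at depth $k-1$ | Flow on $e_k^1,e_k^2,e_k^3,e_k^4$ |
|---|---|---|
| $\phi<2^k$ | $\phi$ | $0,\ 0,\ \phi,\ \phi$ |
| $\phi=2^k$ | $2^k-1$ | $1,\ 0,\ 2^k-1,\ 2^k$ |
| $\phi>2^k$ | $2^{k+1}-\phi$ | $\phi-2^k,\ \phi-2^k,\ 2^k,\ 2^k$ |

By induction, the edges strictly between their bounds form a spanning forest with two trees, which separate $s_k$ from $t_k$. A non-frozen edge between these trees is *raising* if it can be used to send flow from the tree of $s_k$ to that of $t_k$, and *lowering* otherwise.

**Lemma 4.** *State $\phi$ has a raising edge if and only if $\phi<2^{k+1}-1$. Sending one unit from $s_k$ to $t_k$ through the forest and the first raising edge yields state $\phi+1$, and exactly one edge reaches a bound. The analogous statement holds for lowering edges, $\phi>1$, and state $\phi-1$.*

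*Proof.* We use induction on $k$, the case $k=0$ being trivial.

If $\phi<2^k$, the inner edges keep their types, and $e_k^1,e_k^2$ are raising. The induction hypothesis covers every step except raising at $\phi=2^k-1$. There, $e_k^1$ comes first and yields state $2^k$.

If $\phi=2^k$, the tree of $s_k$ is a single node. The only raising edge is $e_k^2$ and the only lowering edge is $e_k^4$. They yield the two neighboring states.

If $\phi>2^k$, the inner edges exchange their types, and $e_k^3,e_k^4$ are lowering. The hypothesis covers every step except lowering at $\phi=2^k+1$. There, $e_k^3$ comes first and yields state $2^k$.

In each step, the chosen edge joins the forest, since its capacity is at least $2$. So exactly one edge leaves it. ∎

A *sweep* takes the meter from one extreme state to the other. The edge $e^*:=e_1^1$ always carries flow $0$ or $1$ and is empty in state $1$. By induction, its flow changes $2^{k-1}$ times per sweep.

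We now combine both devices into the *pump*. Let $h\ge2$, $k\ge1$, $m_0\ge1$, and $F:=2^{k+1}-2$. The pump consists of the following edges, in this order.

- A meter of depth $k$ with zero costs.
- A ladder with $w_j=(0,3\cdot2^{h-j})$ and capacities $F+2$, without its sink. We identify $s_k=v_h^0$ and $t_k=v_h^1$, and we put $r:=v_1^0$.
- *Reservoir edges* $f_1,\dots,f_{m_0}$ of cost $-3\cdot2^{h-1}$ and capacity $F+2$. Those with odd index lead from $v_1^1$ to $v_1^0$, and the others lead back.
- Frozen saturated edges $(r,s_k)$, $(t_k,s_k)$, and $(r,v_1^1)$ of cost zero and capacities $F$, $1$, and $1$.

We maintain the following invariant. The tree consists of the forest of a meter state $\phi$, a regular policy, and one reservoir edge $f_l$. Earlier reservoir edges are saturated, and later ones are empty. The tail of $f_l$ has label $i_1=-l$, and its head has label $-l+1$.

By flow conservation, $t_k$ sends $\phi-1$ units along the policy and $s_k$ sends $F+1-\phi$ units. The flow on $f_l$ is one more than the amount that reaches its tail through the ladder, so it lies in $[1,F+1]$. In particular, the tree is strongly feasible. Initially, $l=\phi=1$ and all ladder nodes above level 1 point to nodes $v_j^0$, so $i_h=0$.

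**Lemma 5.** *On the pump, the traditional network simplex method with the least-index rule and the last-blocking-edge rule lowers the flow on $e^*$ from $1$ to $0$ at least $2^{h+k-3}m_0$ times before a frozen edge enters. Until then, every pivot whose cycle contains $e^*$ sends one unit around a cycle of cost $-3$.*

*Proof.* Call the node of level $h$ with the larger label *worse* and the other one *better*. Their path costs differ by $3$. The eligible non-frozen meter edges are therefore exactly those that send flow from the worse node to the better one. There are three cases.

First, suppose that the worse node sends flow into the ladder. By Lemma 4, a meter edge is eligible. From its apex, the cycle runs backwards along the path of the worse node, through the meter, and forwards along the path of the better node. One unit is sent. Exactly one meter edge blocks, and any other blocking edge lies on the first part of the cycle. So the meter edge leaves, and only $\phi$ changes.

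Second, suppose that the worse node sends no flow and the ladder has an improving switch. By Lemma 3, the first switch belongs to a node without flow, so a degenerate pivot performs it. If it lowers $i_h$, the two top nodes exchange roles and a complete sweep follows.

Otherwise, $i_j=2i_{j-1}$ for all $j\ge2$. All $F$ units reach the tail of $f_l$, so $f_l$ carries $F+1$ units. The saturated reservoir edges have non-positive reduced costs. If $l<m_0$, the first eligible edge is thus $f_{l+1}$. One unit is sent around $f_{l+1}$ and $f_l$, and $f_l$ leaves. No node of level 2 points to the node whose label changes, so the invariant is preserved.

In the end, $i_h=-2^{h-1}m_0$. Hence $2^{h-1}m_0$ sweeps take place, and half of the $2^{h+k-2}m_0$ changes on $e^*$ are decreases. Only the cycles of the first case contain meter edges. ∎

## 6. Degenerate Pivots

We now let each decrease on $e^*$ cause a large movement of the multiplier. From here on, $n$ and $m$ are upper bounds on the numbers of nodes and edges, and $K$ is a sufficiently large absolute constant.

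**Assumption 1.** $\mathcal C\ge6$, $\mathcal U\ge4$, and $m\ge n\ge K\log(\mathcal{CUB})$.

Take the pump with $m_0=\lfloor m/2\rfloor$ and with the largest $h,k$ such that $3\cdot2^{h-1}\le\mathcal C$ and $2^{k+1}\le\mathcal U$. Lemma 5 gives $\Omega(m\mathcal{CU})$ decreases on $e^*$.

Change the vector of $e^*$ to $(1,-1)$. Add two loops $\omega_0,\omega_1$ at $r$, each with vector $(1,-1)$ and capacity $1$, and set $B:=1$. Add also a *probe*, that is, an acyclic graph with source $\sigma$ and sink $r$, together with an edge $\alpha=(r,\sigma)$ of vector zero. The probe has unit capacities and shares only $r$ with the rest. Its tree edges form a policy, and $P$ denotes the path of $\sigma$.

The network is *at rest* if the probe is empty, the pump satisfies its invariant, and one of the following holds:

- $x_{e^*}=0$, the edge $\bar e=\omega_0$ carries $\frac12$, and $\omega_1$ is saturated;
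- $x_{e^*}=1$, the edge $\bar e=\omega_1$ carries $\frac12$, and $\omega_0$ is empty.

We start at rest. There, $\lambda=-1$, so the lengths in the pump equal the costs of Section 5. Pump pivots whose cycles avoid $e^*$ have no fee and are executed unchanged. The others are simulated as follows.

**Lemma 6.** *Let the network be at rest, with $b(P)\ge1$ and $c(P)/b(P)\in(-1,2)$. Suppose that the next pump pivot has entering edge $e$ and leaving edge $e'$ and changes $x_{e^*}$. If $\alpha,\omega_0,\omega_1$ precede the pump in this order, the least-index rule on these edges and the pump performs the pivots below. Afterwards, the pump pivot is completed and the network is at rest.*

| Change of $x_{e^*}$ | Entering edge | Leaving edge | New multiplier |
|---|---|---|---|
| increase | $e$ | $\omega_0$ | $-4$ |
| | $\omega_1$ | $e'$ | $-1$ |
| decrease | $e$ | $\omega_1$ | $2$ |
| | $\alpha$ | $e'$ | $c(P)/b(P)$ |
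| | $\omega_0$ | $\alpha$ | $-1$ |

*Proof.* Each loop has reduced cost $-1-\lambda$, and the empty edge $\alpha$ is eligible exactly when $\lambda>c(P)/b(P)$. Given the multipliers, this verifies the entering edges.

Let $Q$ be the cycle of the pump pivot, in its improving direction. Its length at $-1$ is $-3$. So its vector is $(1,-4)$ for an increase and $(-1,-2)$ for a decrease. After half a unit has been sent around $Q$, the basic loop is the only blocking edge. Thus $e$ becomes $\bar e$, the tree is unchanged, and the multiplier becomes $-4$ or $2$.

The next pivot sends the other half unit around $Q$. It lowers $\omega_1$ to $\frac12$, or it raises the flow on $\alpha$ and $P$ to $1/(2b(P))$. The blocking edges, the apex, and the direction are those of the pump pivot, so $e'$ leaves.

Finally, when $\omega_0$ enters, the cycle formed by $\alpha$ and $P$ empties as $\omega_0$ reaches $\frac12$. Traversed backwards from $r$, its last edge is $\alpha$. ∎

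We call the three pivots of a decrease a *round*.

Two adjustments turn our networks into valid instances. First, an edge of an acyclic part whose vector $(b,c)$ is too large is subdivided into at most $1+b/\mathcal B+|c|/\mathcal C$ edges. The new nodes have no choice, so policies and switches are unaffected. Second, we add frozen empty edges of vector zero and capacity $1$ in both directions between $r$ and every other node. We also add a frozen empty loop of vector $(1,0)$ and capacity $2$. This establishes both assumptions of HKT whenever $B\le1$.

**Theorem 2.** *Under Assumption 1, there are an instance, an order of its edges, and a strongly feasible starting structure for which the least-index rule performs $\Omega(n^3m\,\mathcal{CUBM})$ pivots. The same holds with $\Omega(n^3\mathcal{CB})$ consecutive degenerate pivots in place of this total.*

*Proof.* Let $\nu:=\lfloor n/K\rfloor\ge4$, $h_1:=\lfloor\log(\nu\mathcal B)\rfloor$, and $h_2:=\lfloor\log(\nu\mathcal M)\rfloor$. Let $P$ be a single edge with vector $(2^{h_1}-1,-1)$. Attach a second ladder with sink $r$, with $\nu$ followers, and with the vectors
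$$(2^{h_2-1},2^{h_2-1}),\dots,(2,2),(1,1),\ (2^{h_1-1},0),\dots,(2,0),(1,0).$$
It has unit capacities and no flow, and its edges come first in the order. At each multiplier, the rule therefore exhausts the improving switches of this ladder before it continues. These pivots are degenerate and do not affect the rest of the network.

Consider a round. At $\lambda=2$, all the displayed vectors have negative length. By induction over the levels, the full policy is the only one without an improving switch, so the ladder reaches it. The next multiplier is $-\varepsilon$, where $\varepsilon=1/(2^{h_1}-1)$. Since $1+\varepsilon=2^{h_1}\varepsilon$, the vectors now have the lengths $2^{h_1+h_2-1}\varepsilon,\dots,2\varepsilon,\varepsilon$. The followers thus perform
$$\nu\,(2^{h_1+h_2}-1)=\Omega(n^3\mathcal{BM})$$
pivots in each of the $\Omega(m\mathcal{CU})$ rounds.

The ladder vectors form geometric sequences. After both adjustments, there are therefore $O(\nu+\log(\mathcal{CUB}))$ nodes and non-reservoir edges. This is at most $n/2$ if $K$ is large enough.

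For the second claim, omit the pump and $\omega_0,\omega_1$. Set $B=0$ and $\bar e=\alpha$, and give $P$ the vector $(2^{h_1},-1)$. Take $h_2:=\lfloor\log(\nu\mathcal C)\rfloor$ and replace each vector $(2^j,2^j)$ by $(0,2^j)$. The size estimate is unchanged, and the lengths are as above with $\varepsilon=2^{-h_1}$. From the full policy, at least $\nu(2^{h_1+h_2}-1)=\Omega(n^3\mathcal{CB})$ degenerate pivots follow. ∎

## 7. Non-Degenerate Pivots

So far, each round contains only three non-degenerate pivots. We now construct a probe that contributes almost $n^2\mathcal{BM}$ of them.

A *ratio network* is an acyclic graph with a unique source $\sigma$, a unique sink $r$, and integral vectors with $b_e\ge1$ and $c_e\ge0$. The *ratio* of a policy is $c(P)/b(P)$, where $P$ is the path of $\sigma$. A *descent* is a sequence of switches from some initial policy, each improving at the current ratio. A switch on $P$ strictly lowers the ratio, and any other switch leaves it unchanged.

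A switch that changes the path vector of its node by $(b,c)$ is improving at the current ratio exactly when $b(P)\,c-c(P)\,b<0$. This expression is a determinant, which gives the following invariance.

**(P3)** If a linear map of determinant $1$ is applied to all vectors and the fees stay positive, every descent remains a descent and visits equally many ratios.

We use (P3) to replay one descent in many disjoint Farey intervals. A separate copy of the network for each interval would be too large. Instead, we replace every edge by a *register*, whose vector can be reset by improving switches.

**Lemma 7.** *Let $k\ge3$ and $f\ge1$ be integers, and let $\lambda_1>\dots>\lambda_J\ge1$ have gaps larger than $2/(kf)$. Let $(b_i,c_i)$ be integral vectors with*
$$2k^2f\le b_i<2^k,\qquad c_i<2^k,\qquad |c_i-\lambda_ib_i|\le\tfrac12 .$$
*There is a ratio network with at most $9k^2$ edges, fees in $[f,\max_i b_i]$, costs in $[0,2^{k-1}]$, and a single edge leaving its source, which has policies $\pi_1,\dots,\pi_J$ with the following properties. The source path of $\pi_i$ has vector $(b_i,c_i)$. For every $\lambda\in[\lambda_{i+1},\lambda_i]$, the policy $\pi_{i+1}$ can be reached from $\pi_i$ by switches improving at $\lambda$.*

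*Proof.* A *dial* is a ladder with $k$ levels, vectors $w_j=(0,2^{k-j})$, and one follower, in which every edge additionally has fee $f$. It has $4k$ edges. All paths from a given node have the same fee. By Lemma 3, the cost of the follower's path can thus be lowered step by step from $2^k-1$ to $0$, using switches that are improving at every $\lambda$.

For $j=0,\dots,k-1$, *cell* $j$ consists of two dials with a common sink and a node with cost-free edges to their followers. These two edges have the fees $f$ and $f+2^j$. Connect the cells in series. Put an edge of vector $(f,0)$ in front, and count it as part of cell $0$. There are $k(8k+2)+1\le9k^2$ edges.

The possible path fees are the numbers $(k+1)^2f+z$ with integral $0\le z<2^k$. Since $(k+1)^2\le2k^2$, the fee $b_i$ can be attained. This determines a dial in each cell $j$, and hence the fee $b_{ij}\ge kf$ of that cell. By rounding the partial sums of the numbers $\lambda_ib_{ij}$, we find integers $c_{ij}$ with
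$$\sum_jc_{ij}=c_i,\qquad |c_{ij}-\lambda_ib_{ij}|\le1 .$$
They are non-negative and hence smaller than $2^k$.

In $\pi_i$, the selected dials have the costs $c_{ij}$. The other dials keep their previous settings, initially $2^k-1$. If a dial of cell $j$ is selected at times $i<i'$, then
$$c_{ij}-c_{i'j}\ge(\lambda_i-\lambda_{i'})kf-2>0,$$
so it only has to be lowered. If cell $j$ changes dials between $i$ and $i+1$, we first lower the new dial and then switch to it. At $\lambda$, this switch saves at least
$$b_{ij}(\lambda_i-\lambda)+b_{i+1,j}(\lambda-\lambda_{i+1})-2\ge kf(\lambda_i-\lambda_{i+1})-2>0 .$$
Deleting the dials that are never selected, with their incoming edges, gives the upper bound on the fees. ∎

For positive integers $R$, $S$, and $N$, an *$(R,S,N)$-network* is a ratio network with at most $S$ edges, fees in $[R/S,R]$, costs in $[0,R]$, and a descent that visits at least $N$ ratios.

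**Lemma 8.** *Let $G$ be an $(R,S,N)$-network, let $a\ge1$ be an integer, and let $k$ be the least integer with $2^k>18aR^2$. If $R^2\ge2Sk^2$, there is a ratio network with at most $18Sk^2$ edges, fees in $[R^2/(4Sk^2),6R^2]$, costs in $[0,18aR^2]$, and a descent that visits $\Omega(NaR^2/(S^2k))$ ratios.*

*Proof.* There are $\Omega(aR^2)$ reduced fractions $p/q\in[1,a+1)$ with $R<q\le2R$. This follows from $\sum_{q\le R}\varphi(q)=3R^2/\pi^2+O(R\log R)$ for Euler's function $\varphi$ (Hardy and Wright, 1979, Theorem 330). Any two of them differ by at least $1/(4R^2)$. Starting with the largest, keep every $(38S^2k)$-th one, and call these $p_1/q_1>p_2/q_2>\cdots$.

Choose integers $q_i'\in(2R,4R]$ and $p_i'$ with $q_ip_i'-p_iq_i'=1$, and put
$$\lambda_i:=p_i'/q_i',\qquad A_i(b,c):=b\,(q_i,p_i)+c\,(q_i',p_i').$$
The map $A_i$ has determinant $1$. Since $0<\lambda_i-p_i/q_i<1/(2R^2)$, we have
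$$\lambda_i-\lambda_{i+1}>p_i/q_i-\lambda_{i+1}\ge9S^2k/R^2. \tag{4}$$

Add to $G$ a *bypass* edge $(\sigma,r)$ with vector $(0,R)$. For every edge $e$, including the bypass, $A_i(b_e,c_e)$ has fee in $[R^2/S,6R^2]$ and cost at most $6(a+2)R^2\le18aR^2$. Its length at $\lambda_i$ is $-b_e/q_i'\in(-\frac12,0]$.

Let $f:=\lfloor R^2/(2Sk^2)\rfloor\ge R^2/(4Sk^2)$. Then $2/(kf)\le8Sk/R^2$, so by (4), Lemma 7 applies to the sequence $A_i(b_e,c_e)$ of each edge $e$. Replace each edge by the resulting register. The bounds on edges, fees, and costs follow.

In phase $i$, all registers hold their $i$-th vectors, and the nodes of $G$ perform the given descent. By (P3), this visits at least $N$ ratios, all in $[p_i/q_i,\lambda_i)$. It remains to pass from phase $i$ to phase $i+1$.

The current ratio lies in $(\lambda_{i+1},\lambda_i)$, and the bypass is unused. Update its register and switch $\sigma$ to it. The ratio is now exactly $\lambda_{i+1}$, and no other register lies on $P$. At this ratio, each of the other registers has length greater than $S$ before its update, by (4). After its update, it has length in $(-\frac12,0)$.

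Treat the nodes $v\ne\sigma,r$ of $G$ in reverse topological order. When $v$ is treated, the paths of its successors use only updated registers and have lengths in $(-S/2,0]$. Update the register that the initial policy of the descent prescribes for $v$. The path through it now has negative length. If $v$ uses another register, its current path has positive length, so we can switch to the prescribed one. Then update the remaining registers leaving $v$.

Finally, update all remaining registers leaving $\sigma$ and switch $\sigma$ to the prescribed one. This replaces a path of length zero by one of negative length, and phase $i+1$ begins. ∎

Lemma 8 roughly squares the size of the data and multiplies the number of edges by only $O(k^2)$. We can therefore iterate it.

**Lemma 9.** *For every integer $R\ge4$, there is an $(R,S,N)$-network with*
$$S\le2^{O((\log\log R)^2)},\qquad N\ge R^2/2^{O((\log\log R)^3)} .$$

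*Proof.* Let $R_0$ be a large constant. For $R\le R_0$, take a single edge of vector $(R,0)$, with $S=N=1$. For $R>R_0$, let $\hat R:=\lfloor\sqrt{R/18}\rfloor$, so that $18\hat R^2\le R\le72\hat R^2$. Apply Lemma 8 with $a=1$ to the recursively constructed $(\hat R,\hat S,\hat N)$-network. Then $k\le2\log R$, and we obtain an $(R,S,N)$-network with
$$S=288\hat Sk^2,\qquad R^2/N\le O(\hat S^2k)\cdot\hat R^2/\hat N .$$
The recursion has depth at most $\log\log R$. Hence $S\le(1152\log^2R)^{\log\log R}$, independently of $R_0$. In particular, the hypothesis $\hat R^2\ge2\hat Sk^2$ holds in every step if $R_0$ is large enough. Multiplying the factors $O(\hat S^2k)$ over all steps gives the bound on $N$. ∎

We now use these networks as probes.

**Theorem 3.** *Let $\Lambda:=\log\log(n\mathcal B)$. Suppose that Assumption 1 holds and that $\log n\ge K\Lambda^2$. Then some instance has a run with at least*
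$$n^2m\,\mathcal{CUBM}\big/2^{O(\Lambda^3)}$$
*non-degenerate pivots.*

*Proof.* Let $a:=\lfloor\mathcal B/\mathcal M\rfloor$. Whenever $4\le R\le\sqrt{n\mathcal M}$, the numbers $S$ of Lemma 9 and $k$ of Lemma 8 satisfy $Sk^2\le X$, for some integer $X=2^{O(\Lambda^2)}$. We may take $X$ to exceed any fixed constant. For large enough $K$, we have $n\ge X^6$. Put
$$R:=\lfloor\sqrt{n\mathcal M}/X^2\rfloor\ge X .$$
Lemmas 9 and 8 give a ratio network with at most $18X$ edges, whose vectors satisfy $b\le6R^2$ and $c\le72aXb$. It has a descent that visits
$$aR^4/2^{O(\Lambda^3)}=n^2\mathcal{BM}/2^{O(\Lambda^3)}$$
ratios.

Apply the map $(b,c)\mapsto((72aX+1)b-c,\ b)$, which has determinant $1$. The new vectors satisfy
$$1\le c\le b\le438aXR^2,\qquad c\le6R^2 .$$
By (P3), the descent is preserved, and its ratios now lie in $(0,1]$. Give every node other than $r$ an additional *reset edge* to $r$ with vector zero, and use the result as the probe of Section 6. After subdivision, it has $O(X+X^2R^2/\mathcal M)=O(n/X^2)$ edges. So the instance has at most $n$ nodes and $m$ edges.

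We follow the pump pivots and the table of Lemma 6. The pivots in its first three rows do not involve the probe and are possible under any policy of the probe. We extend each round by three steps.

1. Before the round, at $\lambda=-1$, all edges of the ratio network have positive length. Switch every node to its reset edge.
2. At $\lambda=2$, these edges all have negative length. Switch every node to the edge prescribed by the initial policy of the descent.
3. After $\alpha$ has entered, and before $\omega_0$ enters, perform the descent.

The switches in the first two steps are improving, so they are degenerate pivots. In the third step, $\bar e=\alpha$, the path $P$ carries $1/(2b(P))$, and the multiplier equals the ratio. A switch off $P$ is again a degenerate pivot.

A switch at a node $v$ of $P$ empties the old path and sends $1/(2b(P'))$ along the new path $P'$. The blocking edges are those of $P\setminus P'$. By (P2), they are traversed backwards, so the old edge of $v$ leaves. Thus every change of the ratio is a non-degenerate pivot. The descent ends at a ratio in $(0,1]$, so the round can be completed as in Lemma 6. There are $\Omega(m\mathcal{CU})$ rounds, which proves the claim. ∎

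For example, the theorem allows $\mathcal C=\mathcal B$, $\mathcal U=4$, and $m=n=\mathcal B^{o(1)}$, and then gives $\mathcal B^{3-o(1)}$ non-degenerate pivots. So the factor $\mathcal{CB}^2$ in the rule-independent bound of HKT cannot be replaced by $\mathcal{CB}^{2-\epsilon}$ for any $\epsilon>0$, even at the expense of an arbitrary polynomial in $n$, $m$, and $\mathcal U$.

## 8. Conclusion and Future Work

Under Assumption 1, the budget-constrained network simplex method performs $\Theta(n^3m\,\mathcal{CUB}\min\{\mathcal B,\mathcal C\})$ pivots in the worst case over instances, strongly feasible starting structures, and entering rules. Its longest sequence of degenerate pivots has length $\Theta(n^3\mathcal{CB})$. The least-index rule attains both bounds. Any better guarantee in this range must use the entering rule, the starting structure, or a restriction on the network.

Our constructions give no lower bound for Dantzig's rule. We also leave open whether the factor $2^{O(\Lambda^3)}$ in Theorem 3 can be removed, and whether the least-index rule can be forced into that many non-degenerate pivots.
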